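# Sharp Minimax Prediction in Functional Regression with Measurement Errors and the Onset of Ill-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regression on an error-free curve is severely ill-posed when the sampled curves carry Brownian measurement errors. We study regression on a curve that retains an error of level $\tau>0$, which may be far below the level in the sample. The response is bounded, the curves lie almost surely in a known Sobolev ball of order $\beta$, and both error levels are known. The design and the regression are otherwise arbitrary. For every fixed $\tau$ the minimax excess prediction risk is $P^*n^{-2\beta/(2\beta+1)}(1+o(1))$. The sharp constant $P^*$ is given by a variational formula. It is asymptotic to a multiple of Pinsker's constant as the ball shrinks, and $\ln P^*$ has order $\tau^{-4\beta-2}$ as $\tau\to0$. If $\tau^2=(\ln n)^{-s}$, the risk is $n^{-\min\{2\beta/(2\beta+1),(1-s)_+\}+o(1)}$.

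**Keywords:** curse of dimensionality, measurement error, moment tensor, Pinsker constant, sharp minimax

## 1. INTRODUCTION

Let $Y$ be a response, and let $X$ be a random curve on $[0,1]$ that can be recorded only through
$$Z^\sigma(t)=\int_0^tX(u)\,du+\sigma W(t),\qquad 0\le t\le1. \tag{1}$$
Here $W$ is a standard Brownian motion independent of $(X,Y)$. Denote by $U=(U_1,U_2,\dots)$ the Fourier coefficients of $X$ in the cosine basis. We identify $Z^\sigma$ with the equivalent sequence $Z_j^\sigma=U_j+\sigma\eta_j$, where the $\eta_j$ are independent standard normal. The data are $n$ independent copies of $(Z^\nu,Y)$ with a known $\nu>0$.

The customary target is $g(X)=\mathbb E\{Y|X\}$. Already for a scalar predictor and an $\alpha$-fold differentiable $g$, Fan and Truong [6] obtained the logarithmic rate $(\ln n)^{-\alpha}$. Efromovich [5] supplied a constant for that lower bound and applied it to model (1). He considers coefficients $U_j$ of size $j^{-b}$ and a regression that is additive in the variables $j^bU_j$. His lower bound for the $j$th component is proportional to
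$$(\nu j^b)^{2\alpha}(\ln n)^{-\alpha}. \tag{2}$$
He concludes that only $o((\ln n)^{1/(2b)})$ components can be estimated consistently. In that setting additivity does not remove the curse of dimensionality, and smoother curves aggravate it.

Is this curse caused by the noise in the data, or by the demand that the target be entirely free of noise? To separate the two causes, we keep the data and estimate
$$m(Z^\tau):=\mathbb E\{Y|Z^\tau\},\qquad \tau>0. \tag{3}$$
For $\tau=\nu$ this is the best predictor from a new curve of the same quality. For $\tau<\nu$ it is the best predictor from a curve recorded by a better instrument, and the formal case $\tau=0$ gives $g$.

We show that, for bounded responses and curves in a Sobolev ball, the curse is absent for every fixed $\tau>0$. No additivity or smoothness of $g$ is needed. The rate is the one for estimating a single curve in white noise, and we find the sharp constant. We then determine how fast $\tau$ may vanish before polynomial rates are lost.

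For scalar predictors, prediction with different errors in the sample and in the future was studied by Carroll, Delaigle and Hall [2]. The closest functional result is due to Delaigle and Meister [3]. They estimate the density of $Z^\nu$ by a Hermite series and suggest using it for classification. They obtain polynomial rates under an exponential bound on the tail of the covariance operator, with different exponents in the upper and lower bounds. We use their idea of expanding with respect to the law of the noise.

For error-free curves, smoothness of $g$ alone typically gives slower than polynomial rates [11, 12]. Polynomial rates are known for a Brownian predictor under conditions on the chaos expansion of $g$ [1]. Recent rates for estimating $g$ under Gaussian errors in Banach spaces are logarithmic [8]. Our proofs also borrow denoising of moments from [4, 16], the nuclear norm argument from [10], and the Bayesian route to Pinsker's bound from [7, 13].

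Section 2 presents the lower bound and shows that it is sharp. Section 3 describes the transition to ill-posedness. Section 4 contains the proofs, and Section 5 concludes.

## 2. SHARP MINIMAX RISK

Fix $\beta>0$ and $Q>0$, and set
$$\|u\|_\beta^2:=\sum_{j\ge1}j^{2\beta}u_j^2,\qquad \mathcal E:=\{u:\|u\|_\beta^2\le Q\},\qquad \gamma:=\frac{2\beta}{2\beta+1}.$$
Let $\mathcal F$ be the class of **all** distributions $F$ of $(Y,U)$ on $[-1,1]\times\mathcal E$. Note that $(\beta,Q)$ describe the predictor and not the regression. The minimax risk is
$$R_n(\tau):=\inf_{\tilde m}\sup_{F\in\mathcal F}\mathbb E_F\{(\tilde m(Z^\tau)-m(Z^\tau))^2\}. \tag{4}$$
Here $Z^\tau$ is a new curve independent of the sample, and estimators may use $(\beta,Q,\nu,\tau)$. The expectation in (4) is the excess of the mean squared prediction error over that of the oracle who knows $F$.

Call a random triplet $(Y,U,\Psi)$ *admissible* if it has the following properties. The variable $Y$ takes values $\pm1$. The function $\Psi(t)$, $t>0$, is a random step function with values in some $\mathbb R^D$. It has finitely many nonrandom steps and vanishes near $0$ and $\infty$. Finally,
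$$\|U\|_\beta^2+\int_0^\infty t^{2\beta}|\Psi(t)|^2dt\le Q\quad\text{almost surely}. \tag{5}$$
With noise independent of the triplet, set
$$a(t):=\mathbb E\{\Psi(t)|Y,Z^\nu\},\qquad b(t):=\operatorname{Cov}(Y,\Psi(t)|Z^\tau),$$
and introduce the matrices $A(t):=\nu^{-2}\mathbb E\{a(t)a(t)^T\}$ and $B(t):=\tau^{-2}\mathbb E\{b(t)b(t)^T\}$. Define
$$P^*:=\sup\int_0^\infty\operatorname{tr}\{B(t)(I+A(t))^{-1}\}\,dt, \tag{6}$$
where the supremum is over admissible triplets. We refer to the integral as the *value* of a triplet.

**Theorem 1.** *For any fixed positive $\beta,Q,\nu,\tau$,*
$$\liminf_{n\to\infty}n^\gamma R_n(\tau)\ge P^*.$$

In (6), $U$ describes the low frequencies of a least favorable curve, and $\Psi(t)$ describes frequencies near $tn^{1/(2\beta+1)}$. The matrix $A$ is a Fisher information, and $B$ measures the effect of these frequencies on prediction. By (5), the two ranges of frequencies share one Sobolev budget. The next result shows that nothing else contributes to the risk.

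**Theorem 2.** *(a) There is $C=C(\beta,Q,\nu)$ such that for all $n\ge1$, $\tau>0$ and $0\le\lambda\le\gamma$,*
$$R_n(\tau)\le Cn^{-\lambda}\exp\{C\tau^{-2/(1-\lambda)}\}. \tag{7}$$
*(b) For any fixed positive $\beta,Q,\nu,\tau$ we have $0<P^*<\infty$ and*
$$R_n(\tau)=P^*n^{-2\beta/(2\beta+1)}(1+o(1)). \tag{8}$$

Thus $\nu$ and $\tau$ affect only the constant, and the rate has no logarithmic factor. The estimator in (a) is explicit. It projects polynomially many blocks of empirical Hermite moments onto nuclear norm balls and takes a ratio of two polynomials.

## 3. IMPLICATIONS FOR ILL-POSEDNESS OF FUNCTIONAL REGRESSION

Let us compare (8) with the conclusions drawn from (2). First, smoother curves now give a faster rate.

Second, assumptions on $g$ such as additivity do not improve the rate. Take a symmetric sign $Y$, $U=((Q/2)^{1/2}Y,0,0,\dots)$ and $\Psi(t)=\psi Y\mathbf 1\{1<t\le2\}$ with a small $\psi>0$. This triplet has a positive value, and all distributions used for it in the proof of Theorem 1 satisfy $Y=(2/Q)^{1/2}U_1$. Hence the rate $n^{-\gamma}$ cannot be improved even if $g$ is known to be this linear function.

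Third, the number of useful Fourier coefficients is polynomial in $n$. Let $Y$ be a symmetric sign and let $U_{j+1}=Q^{1/2}(j+1)^{-\beta}Y$ be the only nonzero coefficient. A predictor based on the first $j$ coefficients then has excess risk at least of order $j^{-2\beta}$. A rate-optimal predictor therefore needs at least of order $n^{1/(2\beta+1)}$ coefficients.

Ill-posedness is still visible in the constant. Denote Pinsker's constant by
$$P_0:=[Q(2\beta+1)]^{1-\gamma}\,[\beta\nu^2/(\beta+1)]^\gamma .$$

**Theorem 3.** *(a) We have $P^*\ge\tau^{-2}P_0$. For fixed $(\beta,\nu,\tau)$, $\tau^2P^*/P_0\to1$ as $Q\to0$.*

*(b) For fixed $(\beta,Q,\nu)$ there are positive $c$ and $C$ such that, for all sufficiently small $\tau$,*
$$c\,\tau^{-4\beta-2}\le\ln P^*\le C\tau^{-4\beta-2}.$$

Part (b) is the counterpart of the phenomenon in [5]. Smoothness of the curves improves the rate, but it makes the constant explode faster as $\tau\to0$. The last theorem shows when this explosion changes the rate.

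**Theorem 4.** *Fix $(\beta,Q,\nu)$ and let $\tau_n^2=(\ln n)^{-s+o(1)}$ with $s\ge0$. Then*
$$\lim_{n\to\infty}\frac{-\ln R_n(\tau_n)}{\ln n}=\min\Big\{\frac{2\beta}{2\beta+1},\,(1-s)_+\Big\}.$$

There are three regimes. For $s\le1/(2\beta+1)$, removing the noise costs nothing in the exponent. For $1/(2\beta+1)<s<1$ the exponent is $1-s$ regardless of $\beta$, and the lower bound is produced by a scalar predictor. For $s\ge1$ no polynomial rate is possible.

## 4. PROOFS

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $C,c$ for generic positive constants. Set $J:=n^{1/(2\beta+1)}$, so that $J/n=J^{-2\beta}=n^{-\gamma}$. In upper bounds we assume $Y=\pm1$. Indeed, replacing $Y$ by a random sign with conditional mean $Y$ does not change $m$, and averaging an estimator over this randomization does not increase its risk. The laws on the compact set $\{-1,1\}\times\mathcal E\subset\mathbb R\times\ell^2$ form a compact metrizable space under weak convergence.

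**Hermite expansions.** Let $\mu_\sigma$ be the law of $\sigma\eta$, and let $\|\cdot\|_\kappa$ be the norm of $L^\kappa(\mu_\sigma)$. The density of $u+\sigma\eta$ with respect to $\mu_\sigma$ is
$$\Lambda_u(z):=\exp\{\sigma^{-2}(\langle u,z\rangle-|u|^2/2)\}.$$
For a multi-index $k$ set $h_k^\sigma(z):=\prod_j\sigma^{k_j}He_{k_j}(z_j/\sigma)$, where $He_i$ are the monic Hermite polynomials. Let $H_d^\sigma$ be the tensor whose entry $(j_1,\dots,j_d)$ is $h_k^\sigma$, with $k$ the multiplicities of the indices. We use the standard identities
$$\mathbb E\{H_d^\sigma(Z^\sigma)|U\}=U^{\otimes d},\qquad \Lambda_u=\sum_{d\ge0}\frac{\langle u^{\otimes d},H_d^\sigma\rangle}{\sigma^{2d}d!},$$
and Nelson's hypercontractive inequality [9, Chapter 5]: for tensors $\Delta_d$ and $\kappa\ge2$,
$$\Big\|\sum_d\frac{\langle\Delta_d,H_d^\sigma\rangle}{\sigma^{2d}d!}\Big\|_\kappa^2\le\sum_d\frac{(\kappa-1)^d|\Delta_d|^2}{\sigma^{2d}d!}. \tag{9}$$

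Set $p:=\mathbb E\Lambda_U$ and $q:=\mathbb E\{Y\Lambda_U\}$. Then $p$ is the density of $Z^\sigma$, and $m=q/p$ when $\sigma=\tau$. Since $|U|^2\le Q$, Jensen's inequality gives $p\ge\exp\{\sigma^{-2}(\langle\mathbb EU,z\rangle-Q/2)\}$. Consequently
$$\|p\|_2\le e^{Q/(2\sigma^2)},\qquad \|1/p\|_\kappa\le e^{(\kappa+1)Q/(2\sigma^2)}. \tag{10}$$

The Hermite coefficients of $p$ and $q$ are the tensors $M_d^e:=\mathbb E\{Y^eU^{\otimes d}\}$ with $e=0$ and $e=1$, respectively. Given estimates $\hat M_d^e$, substitute them in the expansions with $\sigma=\tau$ to get $\hat p$ and $\hat q$. Let $\hat m$ be $\hat q/\hat p$ truncated to $[-1,1]$, with $\hat m=0$ where $\hat p\le0$. Put $f=(f_0,f_1):=(\hat p-p,\hat q-q)$ and
$$N:=\sum_{e,d}\frac{3^d|\hat M_d^e-M_d^e|^2}{\tau^{2d}d!},\qquad \mathcal L_F(f):=\int\frac{(f_1-mf_0)^2}{p}\,d\mu_\tau .$$
For two laws set $\mathsf d(F,F'):=\max_{i=0,1,2}\|m_F^i/p_F-m_{F'}^i/p_{F'}\|_2$. Weak convergence of laws implies convergence of $p$ and $q$ in $L^2$, because $u\mapsto\Lambda_u$ is continuous into $L^2$. By (10), it then implies convergence in $\mathsf d$.

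**Lemma 1.** *We have*
$$\mathcal L_F(f)\le2\|1/p\|_2N,\qquad |\mathcal L_F(f)-\mathcal L_{F'}(f)|\le2\,\mathsf d(F,F')N. \tag{11}$$
*For $0<\delta<1$, the loss $\mathcal R:=\int(\hat m-m)^2p\,d\mu_\tau$ satisfies*
$$\mathcal R\le24e^{3Q/(2\tau^2)}N,\qquad \mathcal R\le(1-\delta)^{-2}\mathcal L_F(f)+C(\delta,Q,\tau)N^{3/2}. \tag{12}$$

**Proof.** By (9), $\|f_0\|_4^2+\|f_1\|_4^2\le N$, and the Cauchy–Schwarz inequality gives (11). Where $|f_0|\le\delta p$, we have $|\hat m-m|\le|f_1-mf_0|/((1-\delta)p)$. Elsewhere $(\hat m-m)^2\le4(|f_0|/(\delta p))^i$ for $i=2,3$. Take $i=2$ and $\delta=1/2$ for the first bound in (12), take $i=3$ for the second, and apply Hölder's inequality and (10). Lemma 1 is proved.

**Estimation of moments.** Estimate $M_0^e$ by the sample mean. For $d\ge1$, split the indices into the sets $\mathcal B_\ell:=\{2^\ell,\dots,2^{\ell+1}-1\}$, $\ell\ge0$. Consider the block $M$ of $M_d^e$ on $\mathcal B_{\ell_1}\times\dots\times\mathcal B_{\ell_d}$, and set
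$$L:=\sum_i\ell_i,\qquad r:=L-\max_i\ell_i,\qquad \rho:=Q^{d/2}2^{-\beta L}.$$
Assign the $\ell_i$ one at a time to whichever of two groups has the smaller sum. The final sums differ by at most $\max_i\ell_i$. This arranges the block as an $n_1\times n_2$ matrix with $n_1n_2=2^L$ and $2^{r/2}\le n_1\le n_2$. The matrix is an average of rank one matrices of norm at most $\rho$, so its nuclear norm is at most $\rho$.

If $2^L>n$ or $d!>n$, set $\hat M:=0$. Otherwise, let $\hat M$ be the Euclidean projection of the corresponding block of the sample mean of $Y^eH_d^\nu(Z^\nu)$ onto the nuclear norm ball of radius $\rho$. Put
$$v_d:=(28\nu^2e^{Q/(4\nu^2)})^dd!\ \ge\ Q^dd!,\qquad J_d:=(nQ^d/v_d)^{1/(2\beta+1)},\qquad \omega:=2^L/J_d .$$

**Lemma 2.** *With constants $c,C$ depending only on $\beta$, every block satisfies*
$$\{\mathbb E|\hat M-M|^4\}^{1/2}\le4Q^{d(1-\gamma)}(v_d/n)^\gamma\,2^{-cr}\min(\omega,1/\omega)^c, \tag{13}$$
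*and for every $d\ge1$*
$$\{\mathbb E|\hat M_d^e-M_d^e|^4\}^{1/2}\le C^d\min\{Q^d,\ Q^{d(1-\gamma)}(v_d/n)^\gamma\}. \tag{14}$$

**Proof.** Note that $Q^{d(1-\gamma)}(v_d/n)^\gamma=Q^dJ_d^{-2\beta}$. If $\hat M$ is set to zero, then $\omega\ge2^{\gamma L}$. The squared error is then at most
$$\rho^2=Q^dJ_d^{-2\beta}\omega^{-2\beta}\le Q^dJ_d^{-2\beta}\omega^{-\beta}2^{-\beta\gamma r},$$
which gives (13).

For the other blocks, let $\Xi=n^{-1}\sum_l\zeta_l$ be the centered sample mean. For a unit tensor $\Delta$, (9) and (10) give
$$\mathbb E\langle\Delta,H_d^\nu(Z^\nu)\rangle^4\le\|p\|_2\,\|\langle\Delta,H_d^\nu\rangle\|_8^4\le e^{Q/(2\nu^2)}(7^d\nu^{2d}d!)^2 .$$
Hence $\mathbb E\langle\Delta,\zeta\rangle^4\le v_d^2$. Each entry of $\Xi$ therefore has fourth moment at most $3v_d^2/n^2$, and $\{\mathbb E|\Xi|^4\}^{1/2}\le\sqrt3\,2^Lv_d/n$.

Next, with $\zeta'$ an independent copy of $\zeta$,
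$$\mathbb E\operatorname{tr}(\Xi\Xi^T)^2\le\frac{\mathbb E|\zeta|^4}{n^3}+\frac{|\mathbb E\zeta\zeta^T|^2+|\mathbb E\zeta^T\zeta|^2+|\mathbb E\operatorname{tr}(\zeta\zeta'^T\zeta\zeta'^T)|}{n^2}.$$
The covariance operator of $\zeta$ has norm at most $v_d$. The four expressions in the numerators are thus at most $v_d^2$ times $n_1^2n_2^2$, $n_1n_2^2$, $n_1^2n_2$ and $n_1n_2$, respectively. For the last one we use the squared Hilbert–Schmidt norm of the covariance operator. Since $n_1\le\min(n,n_2)$,
$$\mathbb E\|\Xi\|_{\rm op}^4\le4n_1n_2^2v_d^2/n^2\le4\cdot2^{2L-r/2}v_d^2/n^2 .$$

Projection onto a convex set containing $M$ gives $|\hat M-M|^2\le\langle\Xi,\hat M-M\rangle$. Therefore
$$|\hat M-M|^2\le\min\{|\Xi|^2,\ 2\rho\|\Xi\|_{\rm op},\ 4\rho^2\},$$
and
$$\{\mathbb E|\hat M-M|^4\}^{1/2}\le4Q^dJ_d^{-2\beta}\min\{\omega,\ \omega^{1/2-\beta}2^{-r/8},\ \omega^{-2\beta}\}.$$
Take the geometric mean of the middle term, with weight $\min(1,2\beta)/(2\beta+1)$, and the smaller of the other two. This yields (13).

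To sum (13), fix the position of the largest $\ell_i$ and the values of the others. Then $\omega$ runs through a geometric progression, and the sum of $\min(\omega,1/\omega)^c$ is bounded. Summing $2^{-cr}$ over the other levels and over the position gives at most $C^d$. Also $\sum4\rho^2\le C^dQ^d$. Minkowski's inequality gives (14). Lemma 2 is proved.

**Proof of Theorem 1.** Fix an admissible triplet, with $\Psi(t)=0$ for $t\le t_0$, and fix $0<\delta<1$. Constants may depend on both but not on $\tau$. By (5), $\Psi$ is bounded. Set $K:=\lfloor t_0J\rfloor$.

Let $\xi_j\in\mathbb R^D$, $j>K$, have independent coordinates with a common smooth, symmetric, compactly supported density. Choose it with variance less than 1 and Fisher information less than $1+\delta$. Consider the law of $(Y,U^\xi)$, where
$$U_j^\xi:=U_j\quad(j\le K),\qquad U_j^\xi:=n^{-1/2}\Psi(j/J)^T\xi_j\quad(j>K).$$
By Hoeffding's inequality, with prior probability at least $1-Ce^{-cJ}$ every step $\mathcal T$ of $\Psi$ satisfies
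$$n^{-1}\sum_{j/J\in\mathcal T}j^{2\beta}\xi_j\xi_j^T\preceq\Big(\int_{\mathcal T}t^{2\beta}dt\Big)I .$$
On this event (5) shows that the law belongs to $\mathcal F$. Estimators may be taken in $[-1,1]$, so $R_n(\tau)$ is at least the Bayes risk minus $Ce^{-cJ}$.

We first linearize the loss. Let $\chi$ be the part of $U^\xi$ with $j>K$, so that $|\chi|^2\le Cn^{-\gamma}$. Let $\varrho:=n^{-\gamma}\tau^{-2}$, which is at most 1 for large $n$. In this paragraph all norms refer to the law with $\xi=0$. Under that law the coordinates $Z_j^\tau$, $j>K$, are pure noise. The likelihood ratio $\Lambda:=\Lambda_\chi(Z^\tau)$ satisfies
$$\|\Lambda-1\|_4\le C\varrho^{1/2},\qquad \|\Lambda-1-\tau^{-2}\langle\chi,Z^\tau\rangle\|_2\le C\varrho .$$
With $\bar\Lambda:=\mathbb E_0\{\Lambda|Z^\tau\}$, Bayes' formula gives
$$m_\xi-m_0=\mathbb E_0\{(Y-m_0)(\Lambda-1)|Z^\tau\}+(m_\xi-m_0)(1-\bar\Lambda).$$
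This implies first $\|m_\xi-m_0\|_4\le C\varrho^{1/2}$, and then $\|m_\xi-m_0-l_\xi\|_2\le C\varrho$, where
$$l_\xi:=n^{-1/2}\tau^{-2}\sum_{j>K}Z_j^\tau\,b_K(j/J)^T\xi_j,\qquad b_K(t):=\operatorname{Cov}(Y,\Psi(t)|Z_1^\tau,\dots,Z_K^\tau).$$
Also $\mathbb P_0(\bar\Lambda<1-\delta)\le C\varrho^2$. Project $\tilde m-m_0$ onto the linear space of the functions $l_\xi$, and denote the projection by $l_{\tilde\xi}$. The loss $\mathbb E_0\{\bar\Lambda(\tilde m-m_\xi)^2\}$ is then at least
$$\frac{(1-\delta)^2}{n}\sum_{j>K}(\tilde\xi_j-\xi_j)^TB_K(j/J)(\tilde\xi_j-\xi_j)-C\varrho^2,\qquad B_K:=\tau^{-2}\mathbb E\{b_Kb_K^T\}. \tag{15}$$
For fixed $\tau$, martingale convergence gives $B_K\to B$.

Next we evaluate the information. The score of one observation for $\xi_j$ is
$$n^{-1/2}\nu^{-2}\,\mathbb E_\xi\{\Psi(j/J)(Z_j^\nu-U_j^\xi)|Y,Z^\nu\}.$$
Here $U_j^\xi=O(n^{-1/2})$, and the laws of $(Y,\Psi,Z^\nu)$ under $\xi$ and under $0$ differ by $O(n^{-\gamma/2})$ in total variation. For a bounded variable $S$, the second moment of its conditional expectation is $\sup_\phi\mathbb E(2S\phi-\phi^2)$. The supremum is over functions $\phi$ of the conditioning variables with $|\phi|\le\sup|S|$. This second moment is therefore Lipschitz in total variation. By truncation, it is uniformly continuous for variables with bounded fourth moments.

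We may thus compute at $\xi=0$, where the conditional expectation equals $Z_j^\nu\,\mathbb E\{\Psi(j/J)|Y,Z_1^\nu,\dots,Z_K^\nu\}$. By Jensen's inequality, the information in the sample is at most $A(j/J)+o(1)I$, uniformly in $j$ and $\xi$.

The matrix van Trees inequality [7] bounds the Bayes error matrix from below by the inverse of the sum of the prior information and the expected sample information. Applied to $\xi_j$ with the other parameters fixed, it gives
$$\mathbb E\{(\tilde\xi_j-\xi_j)(\tilde\xi_j-\xi_j)^T\}\succeq[A(j/J)+(1+\delta+o(1))I]^{-1}. \tag{16}$$
Substitute (16) in (15), use $J/n=n^{-\gamma}$, and let $n\to\infty$ and then $\delta\to0$. Theorem 1 is proved.

**Proof of Theorem 2.** (a) By (14) and $\min(1,y^\gamma)\le y^\lambda$,
$$\{\mathbb EN^2\}^{1/2}\le Cn^{-\lambda}\sum_{d\ge0}\frac{(C/\tau^2)^d}{(d!)^{1-\lambda}}.$$
Since $y^d/d!\le e^y$, we have $\sum_dy^d(d!)^{\lambda-1}\le2\exp\{(2y)^{1/(1-\lambda)}\}$. The first bound in (12) now gives (7).

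(b) Theorem 1 and part (a) give $P^*<\infty$. The triplet at the beginning of Section 3 gives $P^*>0$. It remains to prove the upper bound in (8). Constants may now depend on $\tau$.

*Step 1. Localization.* It suffices to prove the following claim: for each law $F_*$ and each $\varepsilon>0$ there is an estimator whose risk along any sequence $F_n\to F_*$ is at most $(P^*+\varepsilon+o(1))n^{-\gamma}$.

Indeed, a diagonal argument then gives a neighborhood of $F_*$ on which this bound holds uniformly with $2\varepsilon$. Finitely many such neighborhoods cover all laws. The moments $\mathbb E\{Y^eU^k\}$ determine the weak topology. By compactness, a fixed finite set of them, known to a fixed accuracy, identifies a member of the cover that contains the true law. Estimate these moments from $\lceil n/\ln n\rceil$ observations. By Chebyshev's inequality the selection fails with probability $O(n^{-1}\ln n)=o(n^{-\gamma})$. Apply the selected estimator to the remaining observations.

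*Step 2. The main entries.* Fix $F_*$ and a small $\delta>0$. By (13) there is $d_1$ such that the blocks with $d>d_1$, $r>d_1$ or $\omega\notin[1/d_1,d_1]$ contribute at most $\delta^2n^{-\gamma}$ to $\{\mathbb EN^2\}^{1/2}$. For some $\epsilon>0$, every entry of the other blocks has one index in $(\epsilon J,J/\epsilon]$ and all its remaining indices below $2^{d_1+1}$.

Divide $(\epsilon,1/\epsilon]$ into intervals $(t_{i-1},t_i]$ of equal length $w$, with $(t_i/t_{i-1})^{2\beta}\le1+\delta$. Set $\mathcal J_i:=\{j:t_{i-1}<j/J\le t_i\}$ and $K:=\lfloor\epsilon J\rfloor$. An integer $k_0\ge2^{d_1+1}$ will be chosen in Step 4, and $n$ is so large that $K\ge k_0$.

Let $k$ run through multi-indices of total degree at most $k_0$ in the first $k_0$ coordinates. For $j\in\bigcup_i\mathcal J_i$ define the vectors
$$\phi:=(Y^eU^k)_{e,k},\qquad \tilde\phi:=(Y^eh_k^\nu(Z^\nu))_{e,k},\qquad \theta_j:=\mathbb E\{\phi U_j\}.$$
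We call the entries of the moment tensors represented by the $\theta_j$ the main entries. The sample mean $T_j$ of $\tilde\phi Z_j^\nu$ is unbiased for $\theta_j$. Along $F_n\to F_*$, uniformly in $j$,
$$n\operatorname{Cov}(T_j)\to V:=\nu^2\mathbb E_{F_*}\{\tilde\phi\tilde\phi^T\}.$$

Estimate the main entries by $\hat\theta_j:=\Gamma_iT_j$ for $j\in\mathcal J_i$, with fixed matrices $\Gamma_i$. For all other entries keep the estimates of Lemma 2. Write $f=f'+f''$ and $N=N'+N''$ for the main and the remaining parts. Then
$$\{\mathbb EN''^2\}^{1/2}\le(\delta^2+o(1))n^{-\gamma},\qquad \{\mathbb EN'^2\}^{1/2}=O(n^{-\gamma}). \tag{17}$$
The second relation follows from $\mathbb E|T_j-\theta_j|^4=O(n^{-2})$ and $\sum_j|\theta_j|^2=O(n^{-\gamma})$.

The Hermite expansion gives
$$f_1'-mf_0'=\tau^{-2}\sum_jz_j\,\mathbf g^T(\hat\theta_j-\theta_j),\qquad \mathbf g:=\Big(\frac{(-m)^{1-e}h_k^\tau}{\tau^{2\deg k}\,k!}\Big)_{e,k}.$$
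Let $F^K$ be the law obtained from $F$ by setting $U_j=0$ for $j>K$. By (11) and (17), we may replace $\mathcal L_{F_n}(f')$ by $\mathcal L_{F_*^K}(f')$ with expected error $o(n^{-\gamma})$. Under $F_*^K$ the functions $m$ and $p$ do not depend on $z_j$, $j>K$, so the cross terms vanish.

Set $G:=\tau^{-2}\int\mathbf g\mathbf g^Tp^{-1}d\mu_\tau$, evaluated at $F_*$, and $S_i^{(n)}:=\frac n{wJ}\sum_{j\in\mathcal J_i}\theta_j\theta_j^T$. We obtain
$$n^\gamma\,\mathbb E\mathcal L_{F_n}(f')=\Phi(\Gamma,S^{(n)})+o(1), \tag{18}$$
where
$$\Phi(\Gamma,S):=w\sum_i\operatorname{tr}G\big[\Gamma_iV\Gamma_i^T+(I-\Gamma_i)S_i(I-\Gamma_i)^T\big].$$

*Step 3. A finite-dimensional game.* Let $\mathcal S(F)$ consist of all collections $S_i=C_iC_i^T$ with $C_i=\mathbb E\{\phi\Psi_i^T\}$. Here the $\Psi_i$ are any finite-dimensional random vectors defined jointly with $(Y,U)\sim F$ such that
$$\|U\|_\beta^2+w\sum_it_{i-1}^{2\beta}|\Psi_i|^2\le Q\quad\text{almost surely}. \tag{19}$$
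The choice $\Psi_i=(n/(wJ))^{1/2}(U_j)_{j\in\mathcal J_i}$ shows that $S^{(n)}\in\mathcal S(F_n^K)$.

The set $\mathcal S(F)$ is convex. Indeed, each $\Psi_i$ can be replaced by $\mathbb E\{\Psi_i|Y,U\}$, and two choices can then be concatenated with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$.

Projecting $\Psi_i$ onto the row space of $C_i$ preserves $S_i$ and (19), so we may take $\dim\Psi_i=\dim\phi$. Then (19) defines a fixed compact set of values of $(Y,U,(\Psi_i))$. Taking weak limits of joint laws shows that $\mathcal S(F_*)$ is compact. Since $F_n^K\to F_*$, it also shows that $\mathcal S(F_*)$ contains all limit points of the bounded sequence $S^{(n)}$.

The function $\Phi$ is continuous, convex in $\Gamma$ and affine in $S$. By Sion's minimax theorem [14], $\inf_\Gamma\sup_S\Phi=\sup_S\inf_\Gamma\Phi$, with $S\in\mathcal S(F_*)$. Given $S$, let $V^+$ be the Moore–Penrose inverse of $V$ and set
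$$A_i':=C_i^TV^+C_i,\qquad B_i':=C_i^TGC_i,\qquad \Gamma_i:=C_i(I+A_i')^{-1}C_i^TV^+ .$$
Substitution gives
$$\Phi(\Gamma,S)=w\sum_i\operatorname{tr}\{B_i'(I+A_i')^{-1}\}. \tag{20}$$

*Step 4. Comparison with (6).* Let $a_i,b_i,A_i,B_i$ be the quantities of Section 2 for $\Psi_i$. By (19), $|\Psi_i|^2\le\bar\psi^2:=Q/(w\epsilon^{2\beta})$, and this bound does not depend on $k_0$. We show that $A_i'-A_i$ and $B_i'-B_i$ tend to zero in nuclear norm as $k_0\to\infty$, uniformly over the choices of $\Psi_i$.

Let $\Pi$ be the orthogonal projection onto the span of $\tilde\phi$ in $L^2$ of the law of $(Y,Z^\nu)$. Since $C_i=\mathbb E\{\tilde\phi a_i^T\}$, we have $A_i'=\nu^{-2}\mathbb E\{(\Pi a_i)(\Pi a_i)^T\}$. Let $\pi_{y,u}$ be the density of $(Y,Z^\nu)$ given $(Y,U)=(y,u)$ with respect to its marginal law. Applying (10) conditionally on $Y$ gives $\int\|\pi_{y,u}\|^2dF_*<\infty$. Polynomials are dense because $Z^\nu$ has Gaussian tails. Dominated convergence therefore gives
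$$\nu^2\operatorname{tr}(A_i-A_i')=\mathbb E|a_i-\Pi a_i|^2\le\bar\psi^2\int\|\pi_{y,u}-\Pi\pi_{y,u}\|^2dF_*\to0,$$
and $A_i-A_i'$ is nonnegative definite.

Further, $p(z)b_i(z)=\mathbb E\{(Y-m(z))\Psi_i\Lambda_U(z)\}$. The vector $C_i^T\mathbf g$ is the same expression with $\Lambda_U$ replaced by its Hermite series $\Lambda_U^\circ$ truncated to our multi-indices. By (9) and Dini's theorem,
$$\int|C_i^T\mathbf g-pb_i|^2p^{-1}d\mu_\tau\le4\bar\psi^2\|1/p\|_2\sup_{u\in\mathcal E}\|\Lambda_u-\Lambda_u^\circ\|_4^2\to0 .$$
Together with $\operatorname{tr}B_i\le4\bar\psi^2/\tau^2$, this proves the assertion about $B_i'$.

Choose $k_0$ so large that (20) is at most $w\sum_i\operatorname{tr}\{B_i(I+A_i)^{-1}\}+\delta$ for all choices of $\Psi_i$. The step function equal to $(1+\delta)^{-1/2}\Psi_i$ on $(t_{i-1},t_i]$ satisfies (5). Hence (20) is at most $(1+\delta)P^*+\delta$, and by Step 3 there is a fixed $\Gamma$ with
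$$\sup_{S\in\mathcal S(F_*)}\Phi(\Gamma,S)\le(1+\delta)P^*+2\delta .$$
The square root of $\mathcal L_F$ is a seminorm. Combining (11), (12), (17) and (18), we bound the upper limit of $n^\gamma$ times the risk by
$$(1-\delta)^{-2}\big[\{(1+\delta)P^*+2\delta\}^{1/2}+C\delta\big]^2,$$
where $C$ does not depend on $\delta$. This proves the claim of Step 1. Theorem 2 is proved.

The remaining two proofs share one design. Let $\iota$ be Binomial$(k,1/2)$ with $k\ge1$, and set
$$U=((Q/2)^{1/2}\iota/k,0,0,\dots),\qquad \varsigma:=(-1)^\iota,\qquad \mathcal I_k(\sigma):=\mathbb E\{[\mathbb E(\varsigma|Z^\sigma)]^2\}.$$

**Lemma 3.** *The function $\mathcal I_k$ is nonincreasing. For constants $C_1,c$ depending only on $(Q,\nu)$,*
$$\mathcal I_k(\nu)\le\frac{C_1^k}{k!},\qquad \mathcal I_k(\tau)\ge e^{-Q/(2\tau^2)}\frac{(c/\tau^2)^k}{k!}.$$

**Proof.** Monotonicity follows by adding independent noise and using Jensen's inequality. The formula for finite differences gives $\mathbb E\{\varsigma U_1^d\}=0$ for $d<k$, and
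$$|\mathbb E\{\varsigma U_1^k\}|=(Q/8)^{k/2}k!/k^k\ge(Q/(8e^2))^{k/2}.$$
With $q=\mathbb E\{\varsigma\Lambda_U\}$, inequalities (9) and (10) give
$$\mathcal I_k(\nu)=\int\frac{q^2}p\,d\mu_\nu\le\|1/p\|_2\sum_{d\ge k}\frac{(3Q/\nu^2)^d}{d!}\le\frac{C_1^k}{k!}.$$
For $h(z):=\tau^kHe_k(z_1/\tau)$ we have $\mathbb E\{\varsigma h(Z^\tau)\}=\mathbb E\{\varsigma U_1^k\}$ and
$$\mathbb Eh^2(Z^\tau)\le\|p\|_2\|h\|_4^2\le e^{Q/(2\tau^2)}(3\tau^2)^kk!.$$
The Cauchy–Schwarz inequality gives the lower bound. Lemma 3 is proved.

**Proof of Theorem 3.** (a) Take $U=0$, a symmetric sign $Y$ and $\Psi(t)=Y\psi(t)$. The value is $\tau^{-2}\int\nu^2\psi^2/(\nu^2+\psi^2)\,dt$. Let $\psi^2$ be step functions increasing to $\nu^2((t_*/t)^\beta-1)_+$, where $t_*$ is defined by equality in (5). The values tend to $\tau^{-2}P_0$.

For the converse, estimate $M_1^e$ by sample means multiplied by the weights $(1-(j/(t_*J))^\beta)_+$. By Pinsker's theorem [13, 15], these weights have maximal risk $P_0n^{-\gamma}(1+o(1))$ over $\mathcal E$ when the noise variance is $\nu^2/n$. Keep the estimates of Lemma 2 for $d\ne1$. Let $f',N'$ and $f'',N''$ refer to $d=1$ and $d\ne1$, respectively. For $Q\le1$ and with $C$ free of $Q$,
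$$\mathbb EN'\le(CQ^{1-\gamma}+o(1))n^{-\gamma},\qquad \mathbb EN''\le(CQ^{2(1-\gamma)}+o(1))n^{-\gamma},$$
and $\mathbb EN^2=O(n^{-2\gamma})$.

Let $F'$ be the law of $(Y,0)$, so that $p_{F'}=1$ and $m_{F'}=\mathbb EY$. The norms $\|p-1\|_2$ and $\|q-\mathbb EY\|_2$ are at most $(e^{Q/\tau^2}-1)^{1/2}$. By (10), $\mathsf d(F,F')\to0$ uniformly in $F$ as $Q\to0$.

Now $\tau^2\mathcal L_{F'}(f')$ is the squared error of Pinsker's weights applied to the sample means of $(Y-\mathbb EY)Z_j^\nu$. Their expectations $\operatorname{Cov}(Y,U_j)$ form a point of $\mathcal E$, and their variances are at most $(\nu^2+4\mathbb EU_j^2)/n$. Thus $\mathbb E\mathcal L_{F'}(f')\le\tau^{-2}P_0n^{-\gamma}(1+o(1))$. Since $P_0$ is a multiple of $Q^{1-\gamma}$, Lemma 1 and Theorem 1 give $\limsup_{Q\to0}\tau^2P^*/P_0\le1$.

(b) The upper bound follows from Theorem 1 and (7) with $\lambda=\gamma$. For the lower bound use the design of Lemma 3, an independent symmetric sign $Y$, and $\Psi(t)=\psi Y\varsigma\mathbf 1\{T<t\le2T\}$. Choose $\psi^2=k!/C_1^k$ and $\psi^2T(2T)^{2\beta}=Q/2$, so that (5) holds. On $(T,2T]$ we have $A=\psi^2\nu^{-2}\mathcal I_k(\nu)\le\nu^{-2}$ and $B=\psi^2\tau^{-2}\mathcal I_k(\tau)$. Since $T\psi^2=c\psi^{2\gamma}$, for $\tau\le1$ and some $c_1>0$,
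$$P^*\ge e^{-Q/(2\tau^2)}(c_1/\tau^2)^k(k!)^{-1/(2\beta+1)}.$$
Take $k=\lfloor(c_1/(e\tau^2))^{2\beta+1}\rfloor$ and use $k!\le k^k$. This gives $\ln P^*\ge k-Q/(2\tau^2)$, and the first term dominates as $\tau\to0$. Theorem 3 is proved.

**Proof of Theorem 4.** Let $s<1$ and $0\le\lambda<\min(\gamma,1-s)$. The exponential factor in (7) is then $n^{o(1)}$, which gives the upper bound on the risk. For $s\ge1$ use $R_n\le1$.

For the first lower bound, take the triplet $U=0$, $\Psi(t)=\psi Y\mathbf 1\{1<t\le2\}$ with a symmetric sign $Y$ and a small $\psi>0$. Here $B_K=\psi^2/\tau^2$ on $(1,2]$, and the constants in (15) and (16) do not depend on $\tau$. Hence, with $\varrho=n^{-\gamma}\tau_n^{-2}$,
$$R_n(\tau_n)\ge c\varrho-C\varrho^2-Ce^{-cJ}=n^{-\gamma+o(1)}.$$

For the second lower bound, use the design of Lemma 3 and the two hypotheses $Y=\varsigma$ and $Y=-\varsigma$. The densities of $(Y,Z^\nu)$ are $(p\pm yq)/2$, so their squared Hellinger distance is at most $2\mathcal I_k(\nu)$. Let $k$ be the smallest integer with $C_1^k/k!\le1/(4n)$. Then $k\sim\ln n/\ln\ln n$ and $k!=n^{1+o(1)}$.

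The law of $Z^\tau$ is the same under both hypotheses, and the squared distance between the two regressions is $4\mathcal I_k(\tau)$. Le Cam's two-point bound [15, Theorem 2.2] gives $R_n(\tau_n)\ge c\,\mathcal I_k(\tau_n)$. For $s<1$, Lemma 3 shows that this is at least $n^{s-1+o(1)}$. For $s\ge1$, monotonicity of $\mathcal I_k$ gives the lower bound $n^{s'-1+o(1)}$ for every $s'<1$. Theorem 4 is proved.

## 5. CONCLUSIONS

For bounded responses and curves in a Sobolev ball, the curse of dimensionality described in [5] arises only when the noise in the target is sent to zero. Any fixed residual error permits estimation of an arbitrary functional regression, under an unknown design, at the rate for a single curve. The sharp constant is (6). The exponent of the rate is unchanged until $\tau^2$ reaches $(\ln n)^{-1/(2\beta+1)}$, and it vanishes at $\tau^2=(\ln n)^{-1}$.

Several questions remain. Formula (6) is variational, and we have evaluated it only in the two limits of Theorem 3. The estimators use $(\beta,Q)$, and adaptation is not addressed. The almost sure Sobolev bound excludes nondegenerate Gaussian predictors. Finally, for $s\ge1$ Theorem 4 rules out polynomial rates but does not identify the slower rate.
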